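# Interaction in the Gaussian Two-way Relay Channel with Private Information for the Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sources exchange messages through a relay over Gaussian links, and each also has a private message for the relay. Using one uplink phase and one downlink phase, Ho, Gowda and Sun came within half a bit of an outer bound. We ask what is gained when the phases alternate and the sources react to what they hear. Let $D$ be the amount by which the smaller exchange rate falls short of the capacity of the weaker uplink. For $D\ge 3/2$ and arbitrary links, interaction achieves their outer bound to within $3\cdot2^{-2D/3}$ bit. If $D\ge4$ and both downlinks have $\sigma\ge1$ bits to spare, it achieves a larger outer bound, valid for all interactive protocols, to within $8\max\{2^{-D/2},2^{-2\sigma}\}$ bit. This determines the capacity region up to a vanishing gap as $D,\sigma\to\infty$. With noiseless downlinks and $D\ge3$, the worst-case gap to the larger bound has exact order $2^{-D}$. The scheme refines the sum of two codewords over many rounds and leaves both undecoded until the end. For equal source powers, we show that protocols whose past inputs are decodable after every round cannot in general have a vanishing gap.

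## I. Introduction

In two-way relaying, sources $\mathsf S_1$ and $\mathsf S_2$ transmit simultaneously to a relay, which broadcasts a function of what it receives. With lattice codes the relay can decode just the sum of the codewords [2]. This comes within half a bit of capacity, and the gap vanishes at high SNR [3].

Ho, Gowda and Sun [1] added a private message from each source to the relay. They studied a protocol with one multiple access channel (MAC) phase and one broadcast channel (BC) phase, and also obtained a half-bit gap. Their gap persists at high SNR. Two independent exchange signals of power $p$ each deliver about $\frac12\log p$ bits, but their sum occupies $\frac12\log 2p$ bits of the relay's observation. The extra half bit, essentially the carry of the addition, is taken from the private messages.

Later work treated private relay messages in deterministic networks [4], where addition has no carry. For a related Gaussian MAC/BC network without exchange messages, adaptation by the sources gains at most half a bit of sum rate per direction [5]. We know of no published result that gives a vanishing gap for adaptive sources with both kinds of messages.

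In this paper, we let the two phases of [1] alternate and ask whether the carry must still be paid for. Feedback is known to let the sources beamform their private messages [6], [10]. We show that it has a second effect: it removes the carry, up to a loss that is exponentially small in the back-off $D$ of the exchange rate.

For example, let all four links have SNR $P\to\infty$, and let both exchange rates equal $\alpha C(P)$ with $0<\alpha<1$. Write the largest private sum rate as $(1-\alpha)C(P)+\chi$. We prove the following, up to $o(1)$ terms.

| Protocols | Constant term |
|---|---|
| Two-phase | $\chi\le \frac12-\frac\alpha2$ |
| Interactive, past inputs decodable after each round | $\chi\le 1-\frac\alpha2$ |
| All interactive protocols | $\chi=1$ |

Our scheme applies the Schalkwijk–Kailath recursion [7] to the sum of the two exchange codewords. Neither source knows this sum, and the individual signals would grow exponentially. We control them with a shared offset that cancels in the channel and is cheap to maintain by Wyner–Ziv coding [9]. The closest technique we know is that of Ben-Yishai and Shayevitz [8], who combine the same recursion with side-information coding on a point-to-point channel. Linear feedback has also been considered for computation over the MAC [17]. Unequal exchange rates are handled by the bit relabeling of [1].

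*Notations:* Logarithms have base two, $C(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. For a rate tuple $\mathbf r$, the expression $(\mathbf r-g)^+$ is taken coordinatewise. Other bold letters denote vectors in $\mathbb R^n$, and a superscript $t$ collects the first $t$ terms of a sequence.

## II. System Model

Source $\mathsf S_1$ holds $W_1=(W_{12},W_{1r})$ and source $\mathsf S_2$ holds $W_2=(W_{21},W_{2r})$. The four messages are independent and uniform. Message $W_{12}$ is intended for $\mathsf S_2$, message $W_{21}$ for $\mathsf S_1$, and $W_r=(W_{1r},W_{2r})$ for the relay.

### A. Interactive Protocol

A protocol has $B$ cycles. Each consists of a MAC phase and then a BC phase, both of $n$ symbols. In cycle $t$, the relay and $\mathsf S_i$ receive, respectively,

$$\mathbf Y_t=\mathbf X_{1t}+\mathbf X_{2t}+\mathbf Z_t,\qquad \mathbf Y'_{it}=\sqrt{P_{ri}}\,\mathbf X_{rt}+\mathbf Z'_{it}.$$

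All noise entries are independent $\mathcal N(0,1)$. The input $\mathbf X_{it}$ is a function of $W_i$ and the earlier observations of $\mathsf S_i$, and $\mathbf X_{rt}$ is a function of $\mathbf Y^t$. With $\ell=nB$, we require

$$\sum_t\|\mathbf X_{it}\|^2\le\ell P_i,\qquad \sum_t\|\mathbf X_{rt}\|^2\le \ell .$$

We assume $0<P_1\le P_2$. Rates are normalized by $\ell$. The capacity region $\mathcal C$ is the closure of the set of tuples $\mathbf r=(R_{12},R_{21},R_{1r},R_{2r})$ attainable with vanishing average error probability as $\ell\to\infty$. The two-phase protocol of [1] is the case $B=1$.

We also consider *noiseless downlinks*, where both sources see each symbol received by the relay before sending their next symbol. In that case we put $P_{r1}=P_{r2}=\infty$.

For a tuple $\mathbf r$, let $R=\min\{R_{12},R_{21}\}$. Its *back-off* and *downlink slack* are

$$D=C(P_1)-R,\qquad \sigma=\min\{C(P_{r2})-R_{12},\;C(P_{r1})-R_{21}\}.$$

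### B. Outer Bounds for the Capacity Region

For $0\le\rho\le1$, put $S_\rho=P_1+P_2+2\rho\sqrt{P_1P_2}$. Let $\mathcal O_\rho$ consist of the nonnegative tuples satisfying

$$R_{12}\le C(P_{r2}),\qquad R_{21}\le C(P_{r1}),\tag{1a}$$
$$R_{1r}+R_{12}\le C((1-\rho^2)P_1),\qquad R_{2r}+R_{21}\le C((1-\rho^2)P_2),\tag{1b}$$
$$R_{1r}+R_{2r}+\max\{R_{12},R_{21}\}\le C(S_\rho).\tag{1c}$$

Let $\mathcal O=\bigcup_\rho\mathcal O_\rho$. The region $\mathcal O_0$ is the two-phase outer bound of [1].

**Theorem 1.** For noisy or noiseless downlinks, $\mathcal C\subseteq\mathcal O$. Moreover, every $\mathbf r\in\mathcal C$ satisfies

$$2^{(R_{12}+R_{21})/2}\left(2^{R_{1r}+R_{2r}}+1\right)\le1+\sqrt{1+2P_1+2P_2}.\tag{2}$$

*Proof:* See Appendix A.

*Remark 1.* The inclusion combines the arguments of [1] and [6]. Since $C(S_\rho)\le C(S_0)+\frac12$, the scheme of [1] is already within a constant of $\mathcal C$. Inequality (2) limits how far that constant can be reduced.

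## III. Coding Schemes for the Interactive Protocol

We first show that the usual way of using feedback does not remove the carry. We then give a scheme that does.

### A. Conventional Block-Markov Schemes

Let $\Omega$ denote all the downlink noise. Call a sequence of protocols, with $B$ fixed and $n\to\infty$, *resolving* if

$$H(\mathbf X_i^t\mid \mathbf Y^t,W_j,\Omega)=o(n)\qquad\text{for all }t<B,\ \{i,j\}=\{1,2\}.\tag{3}$$

By Fano's inequality, this holds if, after each cycle, either source could recover the other's past inputs from the relay's observations and its own data. It covers block-Markov schemes that send a decodable codeword in each cycle, including Cover–Leung cooperation [10]. For $B=1$ the condition is vacuous.

**Theorem 2.** Let $P_1=P_2=P>1$. Any tuple with $R_{12}=R_{21}=R$ that is achieved by resolving protocols satisfies

$$R_{1r}+R_{2r}+R+\frac{R-1/2}{\lceil\log P\rceil}\le C(4P).\tag{4}$$

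For $B=1$, the right side can be replaced by $C(2P)$.

*Proof:* See Appendix B.

*Remark 2.* For fixed $D$, the last term on the left tends to $\frac12$ as $P\to\infty$. It is an analogue, for noisy vectors, of the half-bit growth of entropy under addition of integer random variables [13].

### B. Sum-Refinement Scheme

We use two known results for the Gaussian MAC with SNRs $\Gamma_1,\Gamma_2$.

First, suppose the senders have individual messages of rates $a,b$ and a common message of rate $c$. Superposition of i.i.d. Gaussian codebooks achieves every triple for which, for some $x,y\in[0,1]$,

$$\begin{gathered}a\le C(x\Gamma_1),\qquad b\le C(y\Gamma_2),\qquad a+b\le C(x\Gamma_1+y\Gamma_2),\\ a+b+c\le C\Big(\Gamma_1+\Gamma_2+2\sqrt{(1-x)(1-y)\Gamma_1\Gamma_2}\Big);\end{gathered}\tag{5}$$

see [14], [15]. Second, with noiseless feedback, Ozarow [6] achieves every pair for which, for some $\rho\in[0,1]$,

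$$\begin{gathered}a\le C((1-\rho^2)\Gamma_1),\qquad b\le C((1-\rho^2)\Gamma_2),\\ a+b\le C\big(\Gamma_1+\Gamma_2+2\rho\sqrt{\Gamma_1\Gamma_2}\big).\end{gathered}\tag{6}$$

#### 1) Equal Exchange Rates

Fix $N>1$ and a frame of $B$ cycles. Source $\mathsf S_i$ maps its exchange message for the entire frame to one vector $\boldsymbol\theta_i\in\mathbb R^n$. The two codebooks are independent, with i.i.d. $\mathcal N(0,\frac12)$ entries. Put $\mathbf s=\boldsymbol\theta_1+\boldsymbol\theta_2$.

Three vectors, all initially zero, are maintained:

- the relay's estimate $\hat{\mathbf s}_t$ of $\mathbf s$;
- a coarse version $\mathbf f_t$ of $\hat{\mathbf s}_t$, known to all nodes;
- an offset $\mathbf k_t$, which is a still coarser description of $\boldsymbol\theta_1$ known to both sources.

With $g_t=\sqrt{(N-1)N^{t-1}}$, the exchange signals in cycle $t$ are

$$\mathbf E_{1t}=g_t(\boldsymbol\theta_1-\mathbf k_{t-1}),\qquad \mathbf E_{2t}=g_t(\boldsymbol\theta_2+\mathbf k_{t-1}-\mathbf f_{t-1}).\tag{7}$$

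The offset cancels in their sum. After adding the known vector $g_t(\mathbf f_{t-1}-\hat{\mathbf s}_{t-1})$, the relay sees the exchange signals and the noise as a single vector $\mathbf V_t$, from which it updates its estimate:

$$\mathbf V_t=g_t(\mathbf s-\hat{\mathbf s}_{t-1})+\mathbf Z_t,\qquad \hat{\mathbf s}_t=\hat{\mathbf s}_{t-1}+\frac{N-1}{Ng_t}\mathbf V_t.\tag{8}$$

Each cycle divides the error variance by $N$, and so conveys $\frac12\log N$ bits per symbol in each direction. Yet $\mathbf V_t$ has variance only $N$. Independent Gaussian signals at the same rates would produce variance $2N-1$. The private messages are superimposed on the exchange signals and treat $\mathbf V_t$ as noise.

The next lemma includes all costs of maintaining $\mathbf f_t$ and $\mathbf k_t$.

**Lemma 1.** Let $0\le\bar R\le\min_iC(P_{ri})$, and put $\bar D=C(P_1)-\bar R$ and $\Gamma_i=2^{-2\bar R}P_i$. Let $\gamma=2^{-2\bar D/3}$ for noisy downlinks and $\gamma=2^{-\bar D}$ for noiseless downlinks. Assume $\gamma\le\frac12$.

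For large fixed $B$ and $n\to\infty$, one frame reliably provides all the following services at once, at rates arbitrarily close to those stated.

1. The sources exchange messages of rate $(\bar R-C(4\gamma))^+$. If the relay later learns one of these messages, it can decode the other.
2. The relay decodes messages at any rates satisfying (5). With noiseless downlinks, (6) may be used instead.
3. The relay sends $\mathsf S_2$ a message known to $\mathsf S_1$ at rate $C(P_{r2})-\bar R$, and sends $\mathsf S_1$ a message known to $\mathsf S_2$ at rate $C(P_{r1})-\bar R$. With noiseless downlinks, both sources learn everything the relay decodes.

*Proof:* See Appendix C.

#### 2) Arbitrary Exchange Rates

As in [1], the excess bits of the longer exchange message are relabeled as private. Put

$$a=R_{1r}+R_{12}-R,\qquad b=R_{2r}+R_{21}-R.$$

Then (1b) and (1c) become

$$a+R\le C((1-\rho^2)P_1),\quad b+R\le C((1-\rho^2)P_2),\quad a+b+R\le C(S_\rho).\tag{9}$$

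We will also use

$$C(2^{-2\bar R}u)\ge C(u)-\bar R\qquad(u,\bar R\ge0).\tag{10}$$

**Theorem 3.** The tuple $\big((R_{12}-\epsilon)^+,(R_{21}-\epsilon)^+,R_{1r},R_{2r}\big)$ belongs to $\mathcal C$ in each of the following cases.

(a) The downlinks are arbitrary, $\mathbf r\in\mathcal O_0$, $D\ge\frac32$, and $\epsilon=C(4\cdot2^{-2D/3})<3\cdot2^{-2D/3}$.

(b) The downlinks are noiseless, $\mathbf r\in\mathcal O$, $D\ge1$, and $\epsilon=C(4\cdot2^{-D})<3\cdot2^{-D}$.

*Proof:* Apply Lemma 1 with $\bar R=R$. In case (a), (9) and (10) show that $(a,b,0)$ satisfies (5) with $x=y=1$. In case (b), they show that $(a,b)$ satisfies (6). Service 2 therefore delivers the private messages and the excess exchange bits to the relay.

By (1a), service 3 can forward the excess bits in the next frame. The cost of this delay vanishes over many frames. Service 1 supplies a further rate $(R-\epsilon)^+$ in each direction. ∎

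*Remark 3.* Part (a) needs neither beamforming nor spare downlink capacity. The feedback that drives the refinement also delivers the exchange messages.

#### 3) Near Optimality

To approach all of $\mathcal O$ over noisy downlinks, we also relabel bits in the opposite direction. Some private bits are exchanged first and then beamformed, in the spirit of [10].

**Theorem 4.** Let $\mathbf r\in\mathcal O$ have $D\ge4$ and $\sigma\ge1$, and put $\kappa=\max\{2^{-D/2},2^{-2\sigma}\}$. Then $(\mathbf r-8\kappa)^+\in\mathcal C$.

*Proof:* Choose $\rho$ with $\mathbf r\in\mathcal O_\rho$, and note that $\kappa\le\frac14$. Put

$$c_0=-\tfrac12\log\kappa=\min\{D/4,\sigma\},\qquad c=\min\{a,b,c_0\},\qquad \bar R=R+c.$$

Since $c\le\sigma$, we have $\bar R\le\min_iC(P_{ri})$, and service 3 has room for the excess exchange bits. Since $\bar D\ge3D/4$, Lemma 1 applies with $\gamma\le\kappa$ and $C(4\gamma)\le3\kappa$.

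*Power allocation.* Define $x,y_0$ by $C(xP_1)=a+R$ and $C(y_0P_2)=b+R$. By (9), $x,y_0\le1-\rho^2$. Using $S_\rho\le4P_2$,

$$xy_0\le\frac{(1+xP_1)(1+y_0P_2)}{(1+P_1)(1+P_2)}=\frac{2^{2(a+b+R)}}{1+P_2}\,2^{-2D}\le4\cdot2^{-2D}.$$

Hence $\min\{x,y_0\}\le4\kappa$. Set $y=\max\{y_0,4\kappa\}\le1$. Either $y=4\kappa$, or $y=y_0$ and $x\le4\kappa$. In both cases,

$$(1-x)(1-y)\ge\rho^2(1-4\kappa).$$

Let $S'=P_1+P_2+2\sqrt{(1-x)(1-y)P_1P_2}$. Since $S_\rho\ge4\rho\sqrt{P_1P_2}$,

$$S'\ge S_\rho-8\kappa\rho\sqrt{P_1P_2}\ge(1-2\kappa)S_\rho .$$

It follows that $C(S')\ge C(S_\rho)-2\kappa$.

*Rates to the relay.* We check (5) for the triple $(a-c,b-c,c)$, using (10). The first two inequalities hold by the choice of $x$ and $y$. For the third it suffices that

$$a+b+R-c\le C(xP_1+yP_2).$$

This is immediate if $c=a$ or $c=b$. If $c=c_0$, the left side is at most $C(4P_2)+\frac12\log\kappa\le C(4\kappa P_2)$, which also suffices.

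The fourth inequality fails by at most $2\kappa$. Therefore service 2 supports the triple

$$\big((a-c-2\kappa)^+,\ (b-c-2\kappa)^+,\ (c-2\kappa)^+\big).$$

*Scheduling.* Put $c'=(c-3\kappa)^+$. Service 1 has rate at least $(R-3\kappa)^++c'$. Arrange the frames in groups. Within each group, some frames exchange bits of $W_{12},W_{21}$, at average rate $(R-3\kappa)^+$. The others exchange relabeled private bits, at average rate $c'$ from each source.

Both sources then know these private bits. In the next group, they send those of $\mathsf S_1$ as the common message of service 2. The relay decodes them, and then obtains those of $\mathsf S_2$ by the second assertion of service 1.

Over many groups, the relay thus receives relabeled private bits at rates at least $(a-5\kappa)^+$ and $(b-5\kappa)^+$. It forwards the excess exchange bits among them by service 3. Each private rate loses at most $5\kappa$, and each exchange rate at most $8\kappa$. ∎

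The dependence on $D$ cannot be eliminated.

**Theorem 5.** Fix $D\ge3$. Let $P_1=P_2=P$ be sufficiently large, and suppose $C(P_{ri})\ge C(P)-D$ for $i=1,2$. Then some $\mathbf r\in\mathcal O$ with back-off $D$ satisfies $(\mathbf r-2^{-D}/16)^+\notin\mathcal C$. In particular, the order $2^{-D}$ in Theorem 3(b) is optimal.

*Proof:* Put $\delta=2^{-D}\le\frac18$, $z=2-2\delta/3$ and $\rho=\sqrt{1-z\delta}$. Take

$$R_{12}=R_{21}=C(P)-D,\qquad R_{1r}=R_{2r}=\tfrac12\log(z/\delta).$$

Condition (1a) holds by assumption. Condition (1b) reads $(1+P)z\delta\le1+Pz\delta$, which is true. From $\sqrt{1-u}\ge1-u/2-u^2/2$ we get

$$2(1+\rho)\ge4-2\delta-4\delta^2>z^2.$$

Thus (1c), which reads $(1+P)z^2\le1+2(1+\rho)P$, holds for large $P$.

Now subtract $g=\delta/16$ from each rate. The left side of (2) is at least

$$\sqrt{1+P}\;2^{-3g}(z+\delta)=2\sqrt{1+P}\;2^{-3g}(1+\delta/6).$$

Since $2^{3g}<1+\delta/6$, this exceeds $1+\sqrt{1+4P}$ for large $P$. ∎

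**Corollary 1.** Let $P_1=P_2=P_{r1}=P_{r2}=P\to\infty$, and let $R_{12}=R_{21}=\alpha C(P)$ with $0<\alpha<1$ fixed. The largest private sum rate in $\mathcal C$ is

$$(1-\alpha)C(P)+1+o(1).$$

Resolving protocols fall short of it by at least $\alpha/2-o(1)$, and two-phase protocols by at least $(1+\alpha)/2-o(1)$.

*Proof:* The upper bounds are (1c) and Theorem 2. For achievability, fix $\rho<1$ and $\eta>0$. Take both exchange rates equal to $R=\alpha C(P)+\eta$ and both private rates equal to $\frac12(C(S_\rho)-R)$. For large $P$ this tuple lies in $\mathcal O_\rho$, and $D=\sigma\to\infty$. Apply Theorem 4, and then let $\eta\to0$ and $\rho\to1$. ∎

## IV. Conclusion

When the relay has messages of its own to decode, interaction both permits beamforming and removes the carry from the sum of the exchange signals. Together these gains achieve the outer bound $\mathcal O$ with a vanishing gap whenever the back-off and the downlink slack grow. We have not determined the exact region when either quantity stays bounded. For bounded back-off, Theorem 5 shows that it can be strictly smaller than $\mathcal O$ even as the SNR tends to infinity.

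## Appendix

### A. Proof for Theorem 1

Number the uplink symbols $m=1,\dots,\ell$. Given $\Omega$, the input $X_{im}$ is a function of $(W_i,Y^{m-1})$, and the sources' observations are functions of $Y^\ell$. Fano's inequality therefore shows that

$$H(W_r\mid Y^\ell),\qquad H(W_{12}\mid Y^\ell,W_2,\Omega),\qquad H(W_{21}\mid Y^\ell,W_1,\Omega)\tag{11}$$

are all $o(\ell)$. We suppress the resulting $o(1)$ terms in the rates.

Let $T$ be an independent uniform time index, and let $X_1,X_2,Y,Z$ be the symbols at time $T$. As in dependence-balance arguments [12], we keep the past outputs in an auxiliary variable,

$$G=(T,Y^{T-1},W_r,\Omega).$$

The noise $Z$ is independent of $(X_1,X_2,G)$.

*Proof of (1).* By (11) and the chain rule,

$$\begin{aligned}R_{1r}+R_{12}&\le\tfrac1\ell I(W_1;Y^\ell\mid W_2,\Omega)\le h(Y\mid X_2)-h(Z),\\ R_{1r}+R_{2r}+R_{12}&\le\tfrac1\ell I(W_r,W_{12};Y^\ell\mid W_{21},\Omega)\le h(Y)-h(Z).\end{aligned}$$

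The same holds with the sources interchanged. Put $\rho=|\mathbb EX_1X_2|/\sqrt{\mathbb EX_1^2\,\mathbb EX_2^2}$, or $\rho=0$ if the denominator vanishes. Linear estimation and the Gaussian maximum-entropy bound give (1b) and (1c). We pass to a subsequence along which $\rho$ converges.

For (1a), Fano's inequality bounds $\ell R_{12}$ by the information about $W_{12}$ in the observations of $\mathsf S_2$, given $W_2$. Each observed symbol contains fresh noise, so this information is at most $\sum_m[h(Y'_{2m})-h(Z)]\le\ell C(P_{r2})$. The other direction is the same.

*Proof of (2).* Again by (11) and the chain rule,

$$\begin{aligned}R_{1r}+R_{2r}&\le\tfrac1\ell I(W_r;Y^\ell\mid\Omega)\le h(Y)-h(Y\mid G),\\ R_{12}&\le\tfrac1\ell I(W_{12};Y^\ell\mid W_r,W_{21},\Omega)\le h(Y\mid X_2,G)-h(Z),\\ R_{21}&\le h(Y\mid X_1,G)-h(Z).\end{aligned}\tag{12}$$

Let $w=\sqrt{1+2P_1+2P_2}$. Put $\tilde Y=X_1-X_2+\tilde Z$, where $\tilde Z\sim\mathcal N(0,w)$ is independent of everything else. Since $Y+\tilde Y=2X_1+Z+\tilde Z$,

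$$\begin{aligned}h(Y\mid X_1,G)&=h(Y\mid X_1,Z+\tilde Z,G)+I(Y;Z+\tilde Z\mid X_1,G)\\&\le h(Y\mid Y+\tilde Y,G)+C(1/w).\end{aligned}\tag{13}$$

Here the mutual information is bounded by replacing $Y$ with $(X_2,Z)$. In the same way, $h(Y\mid X_2,G)\le h(Y\mid Y-\tilde Y,G)+C(1/w)$.

We use the entropy form of the geometric Brascamp–Lieb inequality [11]. Suppose unit vectors $e_j$ and weights $c_j\ge0$ satisfy $\sum_jc_je_je_j^{\mathsf T}=\mathrm{Id}$. Then

$$h(A)\le\sum_jc_j\,h(e_j^{\mathsf T}A)$$

for every random vector $A$ with a bounded density and finite second moment.

For $0<\lambda<1$, apply this conditionally on $G$ to $A=(\sqrt{1-\lambda}\,Y,\sqrt\lambda\,\tilde Y)$. Use the vectors $(\sqrt\lambda,\pm\sqrt{1-\lambda})$, each with weight $\frac12$, and the vectors $(1,0)$ and $(0,1)$ with weights $1-\lambda$ and $\lambda$. After rearranging,

$$\begin{aligned}&\tfrac12\big[h(Y\mid Y+\tilde Y,G)+h(Y\mid Y-\tilde Y,G)\big]\\&\quad\le(1-\lambda)\big[h(Y\mid G)+\tfrac12\log(1-\lambda)\big]+\lambda\big[h(\tilde Y\mid G)+\tfrac12\log\lambda\big].\end{aligned}$$

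Write $h(Y\mid G)=\frac12\log(2\pi eu)$ and $v=\mathbb E\tilde Y^2$, and choose $\lambda=u/(u+v)$. The right side is then at most $\frac12\log\frac{2\pi e\,uv}{u+v}$. Combining this with (12) and (13),

$$\Big(1+\frac1w\Big)2^{-(R_{12}+R_{21})}\ge\frac1u+\frac1v\ge\frac{2^{2(R_{1r}+R_{2r})}}{\mathbb EY^2}+\frac1{\mathbb E\tilde Y^2}\ge\frac{(2^{R_{1r}+R_{2r}}+1)^2}{\mathbb EY^2+\mathbb E\tilde Y^2}.$$

The last step is the Cauchy–Schwarz inequality. The denominator is at most $1+w+2P_1+2P_2=w^2+w$. Since $(1+1/w)(w^2+w)=(1+w)^2$, inequality (2) follows. ∎

### B. Proof for Theorem 2

Let $G_t=(\mathbf X_1^{t-1},\mathbf X_2^{t-1},\mathbf Y^{t-1},W_r,\Omega)$. Given $\Omega$ and the past outputs, each source's past inputs depend only on its own messages. The likelihood of those outputs depends on the messages only through the inputs. Hence, given $G_t$, the pair $(W_1,W_2)$ is uniform on a product set. In particular, $\mathbf X_{1t}$ and $\mathbf X_{2t}$ are conditionally independent.

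For $s>0$, define

$$\begin{aligned}F_i(s)&=\frac1\ell\sum_tI(\mathbf X_{it};\sqrt s\,\mathbf X_{it}+\mathbf Z_t\mid G_t),\\ K(s)&=\frac1\ell\sum_tI\big(\mathbf X_{1t},\mathbf X_{2t};\sqrt s(\mathbf X_{1t}+\mathbf X_{2t})+\mathbf Z_t\mid G_t\big),\end{aligned}$$

and put $F=(F_1+F_2)/2$. By (11),

$$\ell R_{12}\le\sum_t\big[h(\mathbf Y_t\mid\mathbf Y^{t-1},W_r,W_{21},\Omega)-h(\mathbf Z_t)\big]+o(\ell).$$

The conditioning determines $\mathbf X_2^t$. By (3), adding $\mathbf X_1^{t-1}$ to it lowers each entropy by $o(n)$. Thus $R_{12}\le F_1(1)+o(1)$, and by symmetry $R\le F(1)+o(1)$. Also,

$$R_{1r}+R_{2r}\le\frac1\ell\Big[h(\mathbf Y^B)-\sum_th(\mathbf Y_t\mid G_t)\Big]+o(1)\le C(4P)-K(1)+o(1).\tag{14}$$

If $B=1$, the inputs are independent, and $C(2P)$ replaces $C(4P)$.

It remains to bound $K(1)$ from below. The entropy power inequality gives

$$h\big((\mathbf A_1+\mathbf A_2)/\sqrt2\big)\ge\tfrac12\big(h(\mathbf A_1)+h(\mathbf A_2)\big)$$

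for independent vectors. Apply it given $G_t$, with $\mathbf A_i$ equal to $\sqrt{2s}\,\mathbf X_{it}$ plus independent standard Gaussian noise. This yields $K(s)\ge F(2s)$.

By conditional independence,

$$K(s)-F_1(s)=\frac1\ell\sum_tI\big(\mathbf X_{2t};\sqrt s(\mathbf X_{1t}+\mathbf X_{2t})+\mathbf Z_t\mid G_t\big).$$

By data processing this is nondecreasing in $s$, and so is $K-F_2$. For $s\le1$ we therefore have

$$K(1)-F(1)\ge K(s)-F(s)\ge F(2s)-F(s).$$

Sum over $s=2^{-1},\dots,2^{-J}$, where $J=\lceil\log P\rceil$. Since $F(2^{-J})\le C(2^{-J}P)\le\frac12$,

$$K(1)\ge F(1)+\frac{F(1)-1/2}{J}.$$

Together with (14) and $R\le F(1)+o(1)$, this proves (4). ∎

### C. Proof for Lemma 1

Say that $\mathbf x$ has *power at most* $u$ if $\Pr(\|\mathbf x\|^2>n(u+\eta))\to0$ for every $\eta>0$. Power bounds add when one summand is rotation invariant and independent of the other, because their inner product is then $o(n)$ in probability.

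We need a standard form of Wyner–Ziv coding, whose proof we include.

**Lemma 2.** Fix $d>0$, $u\ge0$ and $\beta>C(u/d)$. There is a random quantizer $Q$, whose points carry labels of rate $\beta$, with the following properties. Let $\mathbf x$, $\mathbf y$ and any further variable $A$ be jointly independent of the quantizer and its labels.

1. The error $\mathbf x-Q(\mathbf x)$ is rotation invariant, is independent of $(\mathbf x,\mathbf y,A)$, and has power at most $d$.
2. If $\mathbf x-\mathbf y$ has power at most $u$, then $Q(\mathbf x)$ can be recovered from its label and $\mathbf y$ with probability tending to one.

*Proof:* Take a homogeneous Poisson process in $\mathbb R^n$ with one point on average per ball of radius $\sqrt{nd}$. Label its points independently and uniformly, and let $Q(\mathbf x)$ be the point nearest to $\mathbf x$.

The invariance of the process under translations and rotations gives the first two assertions of part 1. The third follows from

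$$\Pr(\|\mathbf x-Q(\mathbf x)\|^2>nv)=\exp\big(-(v/d)^{n/2}\big).$$

In part 2, $\mathbf y-Q(\mathbf x)$ has power at most $u+d$. The decoder looks for a point with the given label within distance $\sqrt{n(u+d+\eta)}$ of $\mathbf y$. Given $Q(\mathbf x)$, the remaining points form a Poisson process outside a ball. The expected number of false candidates is therefore at most $((u+d+\eta)/d)^{n/2}2^{-n\beta}$. This vanishes for small $\eta$. ∎

We now prove Lemma 1. If $\bar R\le C(4\gamma)$, omit the exchange signals and their labels. Service 2 is then available because $\Gamma_i\le P_i$, and service 3 follows as in Step 3 below. Otherwise put

$$N=\frac{2^{2\bar R}}{1+4\gamma}>1.$$

Steps 1–6 treat noisy downlinks, with $\mu=1/\gamma$ and $\nu=\mu^2+\mu+1$.

Apart from the codebooks for $\boldsymbol\theta_1,\boldsymbol\theta_2$, all codebooks and quantizers are drawn afresh in every cycle. As in the coupling argument of [8], we analyze an ideal system in which every decoder's output is replaced by the correct value. The actual system agrees with it until the first decoding error or energy violation. A node that would exceed its energy budget stays silent.

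The number of cycles is fixed, so it suffices to show that each such event has vanishing probability in the ideal system. A good realization of the codebooks and quantizers can then be fixed. The same reasoning applies to any fixed number of frames.

**Step 1: The relay's estimate and its description.** In the ideal system, (8) is the minimum mean-square error recursion for the Gaussian vector $\mathbf s$. By induction:

- $\mathbf V_t$ is i.i.d. $\mathcal N(0,N)$ and independent of $\mathbf V^{t-1}$;
- $\mathbf s-\hat{\mathbf s}_t$ is i.i.d. $\mathcal N(0,N^{-t})$ and independent of $\mathbf V^t$;
- $\hat{\mathbf s}_t-\hat{\mathbf s}_{t-1}$ has variance $(N-1)N^{-t}$ per coordinate.

We construct $\mathbf f_t$ from $\mathbf V^t$ and the relay's quantizers so that $\hat{\mathbf s}_t-\mathbf f_t$ has power at most $\mu N^{-t}$. This holds at $t=0$. Assuming it at $t-1$, the vector $\mathbf d_t=\hat{\mathbf s}_t-\mathbf f_{t-1}$ has power at most $MN^{-t}$, where $M=N-1+\mu N$.

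Put $\lambda=1-\mu/M\in(0,1)$, and set

$$\mathbf f_t=\mathbf f_{t-1}+Q_t(\lambda\mathbf d_t),$$

where $Q_t$ is the quantizer of Lemma 2 with $d=\lambda\mu N^{-t}$. Then $\hat{\mathbf s}_t-\mathbf f_t$ is the sum of $(1-\lambda)\mathbf d_t$ and the quantization error. Its power is at most

$$\big((1-\lambda)^2M+\lambda\mu\big)N^{-t}=\mu N^{-t},$$

as required. By Lemma 2 with $\mathbf y=0$, the update is recoverable from a label of any rate above

$$C(\lambda M/\mu)=\tfrac12\log\big(N+(N-1)\gamma\big).$$

We use the rate $\frac12\log(N(1+\gamma))$. Adding the independent estimation error shows that

$$\mathbf s-\mathbf f_t\ \text{ has power at most }(1+\mu)N^{-t}.\tag{15}$$

**Step 2: The offset.** Before cycle $t$, source $\mathsf S_1$ computes $\mathbf k_t=Q'_t(\boldsymbol\theta_1)$, using a quantizer with $d=\nu N^{-t}$. At the end of that cycle, $\mathsf S_2$ knows $\mathbf f_t-\boldsymbol\theta_2$, which differs from $\boldsymbol\theta_1$ by the vector in (15).

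In the ideal system, $\boldsymbol\theta_1,\boldsymbol\theta_2$ and all the $\mathbf f_t$ are independent of the offset quantizers. Since $(1+\mu)/\nu<\gamma$, Lemma 2 lets $\mathsf S_2$ recover $\mathbf k_t$ from a label of some rate $\beta<C(\gamma)$.

Source $\mathsf S_1$ sends this label in cycle $t$ as a Gaussian codeword $\mathbf L_t$ of variance $\gamma N$. The relay forwards it in the same cycle.

**Step 3: The BC phase.** The relay uses one Gaussian codebook, with variance just below one, indexed by the two labels and the two messages of service 3. Each source searches only over the indices it does not already know, as in [16]. Decoding succeeds if their total rate is below the capacity of its downlink.

The two labels have total rate less than

$$\tfrac12\log\big(N(1+\gamma)^2\big)<\bar R.$$

Thus both labels are delivered together with service 3.

**Step 4: The power constraints.** The inputs are

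$$\mathbf X_{1t}=\mathbf U_{1t}+\mathbf L_t+\mathbf E_{1t},\qquad \mathbf X_{2t}=\mathbf U_{2t}+\mathbf E_{2t},$$

where $\mathbf U_{it}$ is the Gaussian signal for service 2, of variance $\frac{1+\gamma}{1+4\gamma}P_i$.

For $t=1$, both exchange signals have power $(N-1)/2$. For $t\ge2$, Lemma 2 shows that $\mathbf E_{1t}$ has power at most $(N-1)\nu$, is rotation invariant, and is independent of $\mathbf s-\mathbf f_{t-1}$. Hence, by (15),

$$\mathbf E_{2t}=g_t(\mathbf s-\mathbf f_{t-1})-\mathbf E_{1t}$$

has power at most $(N-1)(1+\mu+\nu)$. So both $\mathbf L_t+\mathbf E_{1t}$ and $\mathbf E_{2t}$ have power at most $p=N(1+\mu+\nu)$.

Now $2^{2\bar R}=(1+P_1)\gamma^3\ge1$, which implies $1+P_1\ge8$. Therefore

$$\frac p{P_1}=\frac{1+P_1}{P_1}\cdot\frac{\gamma(1+2\gamma+2\gamma^2)}{1+4\gamma}\le\frac87\cdot\frac52\cdot\frac{\gamma}{1+4\gamma}<\frac{3\gamma}{1+4\gamma}.\tag{16}$$

Since $P_1\le P_2$, each input $\mathbf X_{it}$ has power strictly below $P_i$.

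**Step 5: The MAC phase.** By (7), the relay can form

$$\mathbf Y_t+g_t(\mathbf f_{t-1}-\hat{\mathbf s}_{t-1})=\mathbf U_{1t}+\mathbf U_{2t}+\mathbf L_t+\mathbf V_t.$$

The offset label may depend on $\mathbf V_t$. Its codebook is fresh, however, so the selected codeword $\mathbf L_t$ is i.i.d. Gaussian and independent of $\mathbf V_t$.

The code for service 2 thus sees independent white Gaussian noise of variance $N(1+\gamma)$. Its SNRs are $P_i/((1+4\gamma)N)=\Gamma_i$, which gives (5).

After removing $\mathbf U_{1t}+\mathbf U_{2t}$, the relay decodes $\mathbf L_t$ at SNR $\gamma$, which is possible because $\beta<C(\gamma)$. It then removes $\mathbf L_t$ and obtains $\mathbf V_t$.

**Step 6: Decoding the exchange messages.** Put $u=2(1+\mu)N^{-B}$. By (15), with probability tending to one, $\boldsymbol\theta_1$ lies within distance $\sqrt{nu}$ of $\mathbf f_B-\boldsymbol\theta_2$.

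Any other codeword is independent of this center and has density at most $\pi^{-n/2}$. The ball has volume at most $(2\pi eu)^{n/2}$, so such a codeword falls in it with probability at most $(2eu)^{n/2}$. By the union bound, $\mathsf S_2$ decodes at every rate below

$$\tfrac12\log N-\frac1{2B}\log\big(4e(1+\mu)\big).$$

This tends to $\bar R-C(4\gamma)$ as $B$ grows. The same argument applies to $\mathsf S_1$. The decoder uses only $\mathbf f_B$ and one of the two messages, so the relay can also run it. This proves service 1.

**Step 7: Noiseless downlinks.** The sources can now repeat every computation of the relay. Take $\mathbf f_t=\hat{\mathbf s}_t$, $\mu=0$ and $\nu=1+1/\gamma$. The quantization in Step 1 and all of Step 3 are unnecessary. Both (15) and $(1+\mu)/\nu<\gamma$ still hold.

Here $2^{2\bar R}=(1+P_1)\gamma^2$ and $1+P_1\ge4$, so (16) becomes

$$\frac p{P_1}=\frac{1+P_1}{P_1}\cdot\frac{\gamma(1+2\gamma)}{1+4\gamma}\le\frac83\cdot\frac\gamma{1+4\gamma}<\frac{3\gamma}{1+4\gamma}.$$

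The other steps are unchanged, which proves the lemma with (5).

For (6), generate $\mathbf U_{1t},\mathbf U_{2t}$ by a feedback code. The sources observe its channel output $\mathbf Y_t$ causally. Its noise $\mathbf L_t+\mathbf V_t$ is white Gaussian and independent of its messages, so Ozarow's theorem applies.

We may assume that this code meets its energy constraints surely. To obtain such a code, repeat a fixed code with small error probability and slightly smaller expected power under a random outer code, and stop transmitting on overflow. Overflow has vanishing probability by the law of large numbers.

It remains to check that the powers in Step 4 still add, since $\mathbf U_{it}$ now depends on past noise. For $t\ge2$, the vector $\mathbf E_{1t}$ is rotation invariant and independent of $\mathbf U_{it}$.

The other vectors involved are $\mathbf L_t$, $g_t(\mathbf s-\hat{\mathbf s}_{t-1})$ and, for $t=1$, the two exchange signals. Each has i.i.d. zero-mean coordinates. Its $m$th coordinate is independent of its earlier coordinates and the first $m$ coordinates of $\mathbf U_{it}$, taken jointly. Its inner product with $\mathbf U_{it}$ is therefore a sum of martingale differences with variance $O(n)$, and is $o(n)$ in probability. ∎

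## References

[1] C. K. Ho, K. T. Gowda, and S. Sun, "Gaussian two-way relay channel with private information for the relay," arXiv:1109.3952, 2011.

[2] M. P. Wilson, K. Narayanan, H. D. Pfister, and A. Sprintson, "Joint physical layer coding and network coding for bidirectional relaying," *IEEE Trans. Inf. Theory*, 2010.

[3] W. Nam, S.-Y. Chung, and Y. H. Lee, "Capacity of the Gaussian two-way relay channel to within 1/2 bit," *IEEE Trans. Inf. Theory*, 2010.

[4] A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, "The deterministic capacity of relay networks with relay private messages," arXiv:1308.1761, 2013.

[5] Z. Cheng and N. Devroye, "Two-way networks: When adaptation is useless," arXiv:1206.6145, 2012.

[6] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, 1984.

[7] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.

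[8] A. Ben-Yishai and O. Shayevitz, "Interactive schemes for the AWGN channel with noisy feedback," arXiv:1509.03085, 2015.

[9] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[10] T. M. Cover and C. S. K. Leung, "An achievable rate region for the multiple-access channel with feedback," *IEEE Trans. Inf. Theory*, 1981.

[11] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, 2009.

[12] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, 1989.

[13] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[14] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, 1973.

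[15] S. I. Bross, A. Lapidoth, and M. A. Wigger, "The Gaussian MAC with conferencing encoders," in *Proc. IEEE ISIT*, 2008.

[16] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, 2006.

[17] "A linear feedback coding scheme for computation over Gaussian multiple-access channels," conference paper, as cited in arXiv:2612.48239.
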